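\documentclass[11pt]{article}

\usepackage{hyperref,algorithmic,algorithm}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\h{{\bf h}}
\def\cc{{\bf c}}
\def\av{{\bf a}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}
\title{Polynomially Stable Sparse Recovery from\\ Summaries of Order $\lceil\log_2 k\rceil+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A summary of order $d$ of a signal on $\{0,1\}^n$ is the sum of the entries whose labels show a given pattern on $d$ given bits. The complete set of these summaries is known to determine every $k$-sparse signal when $k\leq 2^{d-1}$. We prove that the same condition gives stability: two real signals with equal summaries differ in $\ell_1$ norm by at most $\mathcal{O}(k^{11/2})$ times the sum of their best $k$-term errors, for every $n$. The best dimension-free factor we know of in the literature is $k^{\mathcal{O}(\log k)}$. The order is minimal when $k$ is a power of two, and a factor of order $k/d^2$ is unavoidable. The main step is an interpolation theorem: any $k$ points of the cube have Lagrange polynomials of degree at most $\lceil\log_2 k\rceil$ that are bounded by $\mathcal{O}(k^{9/2})$ on the whole cube. Our decoder at this order is not efficient. For nonnegative signals and about twice the order, we give a polynomially stable decoder whose running time is polynomial in the number of measurements.
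\end{abstract}

\section{Introduction}
\label{sec:intro}
A recovery guarantee in compressed sensing has to survive two imperfections: the signal is only close to being sparse, and the measurements are noisy. For random matrices, both are handled by the Restricted Isometry Property (RIP)~\cite{CRT,CDD}. In many inference problems, however, the matrix is dictated by the data. The unknown is a weighting of the $N=2^n$ combinations of $n$ binary features, and what is observed are its marginal tables on $d$ features at a time.

Khajehnejad, Yoo, Anandkumar and Hassibi~\cite{KYAH} studied these measurements under the name of summaries. They proved that for $k\leq 2^{d-1}$, the matrix $A$ of all summaries of order $d$ recovers every nonnegative $k$-sparse signal by Basis Pursuit, and every $k$-sparse signal with distinct subset sums by a combinatorial algorithm. Their motivating signals, such as profits in market basket analysis, are only approximately sparse, whereas their guarantees require exact sparsity. The usual tools do not close this gap. Two columns of $A$ with adjacent labels have correlation $1-d/n$, so RIP is not available. The entries can be peeled off one at a time, but each step passes its error on to the later ones.

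We show that the condition $k\leq 2^{d-1}$ already implies polynomial stability, with no dependence on $N$. Let $\sigma_k(\x)$ be the $\ell_1$ distance from $\x$ to the set of $k$-sparse vectors. We prove that for an absolute constant $C$ and all $\x,\x'\in\R^N$,
\beq
\label{eq:main}
\|\x-\x'\|_1\leq Ck^{11/2}\left(\sigma_k(\x)+\sigma_k(\x')+2^{d/2}\|A(\x-\x')\|_2\right).
\eeq
Nothing is assumed about the signs, the values or the positions of the entries. The decoder that comes with (\ref{eq:main}) is an exhaustive search. For nonnegative signals and $d\geq 2\lceil\log_2k\rceil+2$, we also analyze two constructive methods. Basis Pursuit is stable with a factor $\text{poly}(k)\log N$. A prefix search is stable with a factor $\text{poly}(k)$, and runs in time polynomial in the number of measurements.

All of this follows from one result on interpolation, Theorem~\ref{thm:main}. Given $k$ points of the cube, there is a polynomial of degree at most $\lceil\log_2k\rceil$ which equals one at a chosen point, vanishes at the others, and is bounded by $\mathcal{O}(k^{9/2})$ everywhere. With degree $4\lceil\log_2k\rceil+2$, the bound improves to $4k$, which is optimal up to a factor $\mathcal{O}(\log^2k)$. The proof attaches to a signal a weighted sum of log-determinants of its moment matrices, and shows that this sum cannot increase when one bit of the label is fixed. Since a single step loses nothing, all $n$ bits can be fixed in turn.

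Several earlier works are close to ours. The exact theory goes back to Frankl and Pach~\cite{FP}, who showed that a nonzero null design of strength $d$ has at least $2^{d+1}$ nonzero entries; see Kahle~\cite{Kahle} for the nonnegative case. Quantitative versions come from population recovery. The partial identification method of Wigderson and Yehudayoff~\cite{WY} gives interpolating polynomials of degree $\log_2k$ and norm $k^{\mathcal{O}(\log k)}$, and a loss of the same size appears in the recent work~\cite{LJS}. Lovett and Zhang~\cite{LZ} obtain the norm $k^{\mathcal{O}(\log 2r)}$ when the points lie in a Hamming ball of radius $r$. De, Saks and Tang~\cite{DST} obtain a polynomial norm, with degree $r$, when $r=\mathcal{O}(\log k)$. These works control the sum of the absolute Fourier coefficients, which is a larger norm than the maximum. We bound only the maximum. This is the norm that (\ref{eq:main}) requires, and our bound holds for arbitrary sets of points.

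\section{Measurement Structures}
\label{sec:measurements}
We index vectors in $\R^N$ by labels $v\in\{0,1\}^n$ and regard them as functions on the cube. We write $\langle f,g\rangle=\sum_vf(v)g(v)$, and $\delta_u$ for the indicator of the label $u$. Throughout, $1\leq d\leq n$.

\begin{definition}[from \cite{KYAH}]
A summary of order $d$ is a pair $(S,\cc)$ with $S\subseteq\{1,\dots,n\}$, $|S|=d$ and $\cc\in\{0,1\}^S$. Its row is the indicator of the labels that agree with $\cc$ on $S$. The matrix $A$ of the complete $(n,d)$ codebook consists of all $M=2^d\binom nd$ such rows.
\end{definition}

We observe a vector $\y$ with $\|\y-A\x\|_2\leq\epsilon$. Let $\Pol_a$ be the space of real polynomials of degree at most $a$ on the cube, with $\Pol_{-1}=\{0\}$. Let $\|\cdot\|_{L_2}$ be the norm for the uniform probability measure, and put $\|\h\|_A=2^{d/2}\|A\h\|_2$. The rows of $A$ lie in $\Pol_d$, and the next lemma gives the converse with a bound.

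\begin{lem}
\label{lem:rows}
There is a linear map $\av:\Pol_d\to\R^M$ with $A^T\av(P)=P$ and $\|\av(P)\|_2=2^{d/2}\|P\|_{L_2}$. In particular, $|\langle\h,P\rangle|\leq\|P\|_\infty\|\h\|_A$ for all $\h\in\R^N$ and $P\in\Pol_d$.
\begin{proof}
Assign every set $T$ of at most $d$ bits to a set $S\supseteq T$ of size $d$. Let $P_S$ be the part of the Walsh expansion of $P$ that is assigned to $S$, and let the entry $(S,\cc)$ of $\av(P)$ be $P_S(\cc)$. Then $A^T\av(P)=\sum_SP_S=P$, and the norm is given by Parseval's identity.
\end{proof}
\end{lem}

\section{Proposed Recovery Algorithms}
\label{sec:methods}
We consider three reconstruction methods. Their guarantees are stated in terms of a single quantity, which is bounded in Section~\ref{sec:bounds}.

\begin{definition}
\label{def:K}
Let $K(k,\ell)\in[1,\infty]$ be the smallest number with the following property. For every $n$, every $X\subseteq\{0,1\}^n$ with $|X|\leq k$ and every $u\in X$, there is $P_u\in\Pol_\ell$ such that
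\[
P_u(u)=1,\qquad P_u=0\text{ on }X\setminus\{u\},\qquad\|P_u\|_\infty\leq K(k,\ell).
\]
\end{definition}

The quantity $K(k,\ell)$ is nonincreasing in $\ell$. In each theorem of this section, the constant $K$ is assumed to be finite.

\subsection{Best $k$-Term Decoding}
The first method applies to signals of arbitrary signs. It returns a solution of
\beq
\label{eq:kterm}
\text{minimize }\ \sigma_k(\z)\quad\text{subject to }\ \|A\z-\y\|_2\leq\epsilon .
\eeq

\begin{thm}[Stable Recovery for Best $k$-Term Decoding]
\label{thm:kterm}
Let $K=K(2k,d)$. For $\x,\x'\in\R^N$, put $\Delta=\sigma_k(\x)+\sigma_k(\x')+\|\x-\x'\|_A$. Then
\[
\|\x-\x'\|_\infty\leq K\Delta,\qquad\|\x-\x'\|_1\leq(2kK+1)\Delta .
\]
If $\x'$ solves (\ref{eq:kterm}), then $\Delta\leq2\sigma_k(\x)+2^{d/2+1}\epsilon$.
\begin{proof}
Let $\h=\x-\x'$, and let $X$ consist of the labels of the $k$ largest entries of $|\x|$ and of $|\x'|$. The $\ell_1$ norm of $\h$ outside $X$ is at most $\sigma_k(\x)+\sigma_k(\x')$. For $u\in X$,
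\[
\h(u)=\langle\h,P_u\rangle-\sum_{v\notin X}\h(v)P_u(v),
\]
so $|\h(u)|\leq K\Delta$ by Lemma~\ref{lem:rows}. This gives both inequalities. The last claim holds because $\x$ is feasible for (\ref{eq:kterm}).
\end{proof}
\end{thm}

\subsection{Basis Pursuit}
For nonnegative signals, the noisy form of the program in \cite{KYAH} is
\beq
\label{eq:bp}
\text{minimize }\ \|\z\|_1\quad\text{subject to }\ \|A\z-\y\|_2\leq\epsilon,\ \ \z\geq0 .
\eeq
The following guarantee covers every feasible point of (\ref{eq:bp}).

\begin{thm}[Stable Recovery for Basis Pursuit]
\label{thm:bp}
Let $d\geq2\ell+1$ and $K=K(k,\ell)$. For all nonnegative $\x$ and $\x'$,
\[
\|\x-\x'\|_1\leq8nk^3K^2\left(\sigma_k(\x)+\|\x-\x'\|_A\right).
\]
\begin{proof}
Let $X$ be the set of labels of the $k$ largest entries of $\x$, and take the polynomials $P_u$ of Definition~\ref{def:K}. Replace one of them by one minus the sum of the others. This leaves its values on $X$ unchanged, and now $\sum_uP_u=1$ and $\sum_uP_u^2\leq2k^2K^2$. With $\mathrm{dist}$ denoting the Hamming distance, define
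\[
Q(v)=k\sum_{u\in X}P_u(v)^2\,\mathrm{dist}(u,v).
\]
Then $Q\in\Pol_d$, $Q=0$ on $X$, and $0\leq Q\leq B$, where $B=2nk^3K^2$. Outside $X$, the Cauchy--Schwarz inequality gives $Q\geq(\sum_u|P_u|)^2\geq\sum_u|P_u|\geq1$.

Put $\h=\x'-\x$ and $P=\sum_u\mathrm{sign}(\h(u))P_u$, so that $\|P\|_\infty\leq B$. Since $|\h|\leq\x+\x'$,
\begin{align*}
\|\h\|_1&=\langle\h,P\rangle+\sum_{v\notin X}\big(|\h(v)|-\h(v)P(v)\big)\leq\langle\h,P\rangle+2\langle\x+\x',Q\rangle\\
&=\langle\h,P\rangle+2\langle\h,Q\rangle+4\langle\x,Q\rangle\leq3B\|\h\|_A+4B\sigma_k(\x).\qedhere
\end{align*}
\end{proof}
\end{thm}

The program (\ref{eq:bp}) has $N$ variables, and its error bound carries a factor $n$. The next method avoids both drawbacks.

\subsection{Prefix Search}
Let $d\geq2\ell$ and $\mu=3^\ell2^{d/2}\epsilon$. For a prefix $u\in\{0,1\}^j$, define
\beq
\label{eq:lambda}
\Lambda(u)=\min_P\ \langle\y,\av(P^2)\rangle+\mu\|P\|_{L_2}^2,
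\eeq
where $P$ ranges over the polynomials of degree at most $\ell$ in the first $j$ bits with $P(u)=1$. This is a regularized Christoffel function~\cite{LPP}, and it estimates the mass of the labels that begin with $u$. Alg.~\ref{alg:prefix} extends prefixes one bit at a time, as in \cite{DRWY}. The estimate $\Lambda(u)$ does not depend on which other prefixes have been kept, so errors do not accumulate.

\begin{algorithm}[h]
\caption{Prefix Search}
\label{alg:prefix}
\begin{algorithmic}[1]
\STATE Start from the list that contains only the empty prefix.
\STATE For $j=1,\dots,n$, compute $\Lambda$ for both extensions of every prefix in the list. Keep the $k$ extensions with the largest values, or all of them if there are fewer than $k$.
\STATE Output $\x'(u)=\Lambda(u)$ on the final list, and $\x'(u)=0$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Stable Recovery for Prefix Search]
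\label{thm:prefix}
Let $d\geq2\ell$ and $K=K(k+1,\ell)$. For every nonnegative $\x$, the output of Alg.~\ref{alg:prefix} satisfies
\[
\|\x-\x'\|_1\leq4kK^2\left(\sigma_k(\x)+2\mu\right).
\]
\begin{proof}
Write $\sigma=\sigma_k(\x)$ and $\Delta=K^2(\sigma+2\mu)$. Let $X$ be the set of labels of the $k$ largest entries of $\x$, and let $m(u)$ be the total mass of the labels with prefix $u$. Bonami's lemma~\cite[Ch.~9]{OD} states that $\|P^2\|_{L_2}\leq3^\ell\|P\|_{L_2}^2$ for $P\in\Pol_\ell$. By Lemma~\ref{lem:rows}, the objective in (\ref{eq:lambda}) therefore lies between $\langle\x,P^2\rangle$ and $\langle\x,P^2\rangle+2\mu\|P\|_{L_2}^2$. It follows that
\[
m(u)\leq\Lambda(u)\leq m(u)+\Delta .
\]
For the upper bound, apply Definition~\ref{def:K} in $\{0,1\}^j$ to the set formed by $u$ and the prefixes of the labels in $X$.

A prefix with $\Lambda(u)>\sigma+\Delta$ has $m(u)>\sigma$, so it begins a label of $X$. There are at most $k$ such prefixes of each length, and none of them is discarded once it is examined. Hence every label with $\x(v)>\sigma+\Delta$ reaches the final list. The error is at most $k\Delta$ on the list and at most $k(\sigma+\Delta)+\sigma$ outside it. Since $\sigma\leq\Delta$, the total is at most $4k\Delta$.
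\end{proof}
\end{thm}

Alg.~\ref{alg:prefix} minimizes at most $2kn$ positive semidefinite quadratic forms, each in at most $M$ variables and under one linear constraint. As $n<M$, it needs $\text{poly}(k,M)$ arithmetic operations.

\section{Recovery Bounds}
\label{sec:bounds}
We now bound the quantity of Definition~\ref{def:K}, and then substitute the result into Theorems~\ref{thm:kterm}--\ref{thm:prefix}.

\begin{thm}[Bounded Interpolation]
\label{thm:main}
For every integer $k\geq1$,
\begin{enumerate}
\item $K(k,\lceil\log_2k\rceil)\leq7000\,k^{9/2}$.
\item $K(k,4\lceil\log_2k\rceil+2)\leq4k$.
\end{enumerate}
\end{thm}

The proof uses four lemmas. For an operator $V$ on a finite dimensional real inner product space, with singular values $s_j$, let $\|V\|=\max_js_j$ and $\|V\|_*=\sum_js_j$, and put
\[
D(V)=\ln\det(I+V^TV)=\sum_j\ln(1+s_j^2),\qquad J(V)=\sum_j\min(1,s_j).
\]
The log-determinant is a familiar substitute for the rank~\cite{FHB}. The first lemma is the counterpart for $D$ of a rank inequality. Its essential feature is that the error term does not involve $U$.

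\begin{lem}
\label{lem:key}
Let $U,V,L,R$ be operators with $\|L\|\leq1$, $\|R\|\leq1$, $LU=0$ and $UR=0$. Then
\begin{align}
D(U+V)&\geq D(U)+D(LV)+D(VR)-D(V)-J(V),\label{eq:key}\\
\|U+V\|_*&\geq\|U\|_*+2\|LVR\|_*-\|V\|_* .\label{eq:keytrace}
\end{align}
\begin{proof}
Let $\Pi$ and $\Theta$ be the orthogonal projections onto the ranges of $U$ and $U^T$, and let $\Pi'=I-\Pi$ and $\Theta'=I-\Theta$. The hypotheses give $L=L\Pi'$ and $R=\Theta'R$. We repeatedly use the identity $\det(G+Z^TZ)=\det G\cdot\det(I+ZG^{-1}Z^T)$, valid for $G\succ0$.

Put $Z=U+\Pi V$, $G=I+V^T\Pi'V$ and $W=(I+V^TV)^{-1/2}$. We have $I+(U+V)^T(U+V)=G+Z^TZ$ and $G^{-1}\succeq W^2$. Therefore
\beq
\label{eq:k1}
D(U+V)\geq D(\Pi'V)+D(ZW)\geq D(LV)+D(ZW).
\eeq
The gradient of $D$ at any operator has singular values of the form $2s/(1+s^2)\leq1$, so $D$ is $1$-Lipschitz for the norm $\|\cdot\|_*$. The singular values of $VW$ are $s_j/\sqrt{1+s_j^2}\leq\min(1,s_j)$, where the $s_j$ are those of $V$. Hence
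\beq
\label{eq:k2}
D(ZW)\geq D(UW)-\|\Pi VW\|_*\geq D(UW)-J(V).
\eeq
Finally, $(I+U^TU)^{-1}\succeq\Theta'\succeq RR^T$, and so
\begin{align}
D(UW)+D(V)&=\ln\det(I+U^TU+V^TV)\nonumber\\
&=D(U)+\ln\det\left(I+V(I+U^TU)^{-1}V^T\right)\nonumber\\
&\geq D(U)+D(VR).\label{eq:k3}
\end{align}
Inequalities (\ref{eq:k1})--(\ref{eq:k3}) give (\ref{eq:key}).

For (\ref{eq:keytrace}), apply the pinching inequality $\|Y\|_*\geq\|\Pi Y\Theta\|_*+\|\Pi'Y\Theta'\|_*$ to $Y=U+V$ and to $Y=V$, and add:
\begin{align*}
\|U+V\|_*+\|V\|_*&\geq\|U+\Pi V\Theta\|_*+\|\Pi V\Theta\|_*+2\|\Pi'V\Theta'\|_*\\
&\geq\|U\|_*+2\|LVR\|_* .\qedhere
\end{align*}
\end{proof}
\end{lem}

We absorb the error $J(V)$ by averaging over scales. Let $t$ be a random variable with density $\frac12t^{-3/2}$ on $[1,\infty)$, and define
\[
\psi(s)=\E\ln(1+s^2t^2),\qquad\Psi(V)=\E\,D(tV)=\sum_j\psi(s_j).
\]
The function $\psi$ is increasing, and $\psi(0)=0$.

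\begin{lem}
\label{lem:psi}
For every $s>0$,
\begin{enumerate}
\item $\psi(es)\geq\psi(s)+\E\min(1,st)$.
\item $2\ln s+4\leq\psi(s)\leq5\sqrt s$. If $s\geq1$, then also $\psi(s)\leq2\ln s+5$.
\end{enumerate}
\begin{proof}
The variable $r=st$ has density $\frac12\sqrt s\,r^{-3/2}$ on $[s,\infty)$. Since $\psi$ is a convex function of $\ln s$, we have $\psi(es)-\psi(s)\geq s\psi'(s)$. Moreover,
\[
s\psi'(s)-\E\min(1,st)=\frac{\sqrt s}2\int_s^\infty\left(\frac{2r^2}{1+r^2}-\min(1,r)\right)r^{-3/2}\,dr .
\]
The integrand is nonpositive for $r\leq1$ and nonnegative for $r\geq1$, and its integral over $(0,\infty)$ is $\sqrt2\pi-4>0$. Its integral over $[s,\infty)$ is thus nonnegative for every $s$, which proves the first claim. Next,
\[
\psi(s)\leq\frac{\sqrt s}2\int_0^\infty\ln(1+r^2)\,r^{-3/2}\,dr=\sqrt2\pi\sqrt s\leq5\sqrt s .
\]
The logarithmic bounds follow from $\E\ln t=2$, and from $1+r^2\leq2r^2$ for $r\geq1$.
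\end{proof}
\end{lem}

Now fix a strictly positive measure $\nu$ on the cube with total mass at most one, and work in $L_2(\nu)$. Let $\Pi_a$ be the orthogonal projection onto $\Pol_a$. For $f\in\R^N$, let $T_f$ be the operator of multiplication by $f/\nu$, and put
\[
H^f_{a,b}=\Pi_aT_f\Pi_b .
\]
This operator represents the bilinear form $(P,Q)\mapsto\langle f,PQ\rangle$ on $\Pol_a\times\Pol_b$. Its rank is at most the size of the support of $f$. Our potential is
\[
\Phi(f)=\sum_{a,b\geq0}2^{-a-b}\,\Psi\big(e^{a+b}H^f_{a,b}\big).
\]
For the second part of Theorem~\ref{thm:main}, we use the simpler potential
\[
\Phi_*(f)=\sum_{a\geq0}2^{-a}\,\|H^f_{a,a}\|_* .
\]
Both series converge, because $\|H^f_{a,b}\|\leq\|T_f\|$ and $\psi$ grows logarithmically.

\begin{lem}
\label{lem:mono}
Let $f_0$ be obtained from $f$ by setting to zero all entries on one of the halves $\{v_i=0\}$, $\{v_i=1\}$ of the cube. Then $\Phi(f)\geq\Phi(f_0)$ and $\Phi_*(f)\geq\Phi_*(f_0)$. Consequently, for $f\neq0$,
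\beq
\label{eq:lower}
\Phi(f)\geq8\ln\|f\|_\infty+32,\qquad\Phi_*(f)\geq2\|f\|_\infty .
\eeq
\begin{proof}
Let $f_1=f-f_0$, and let $F$ be multiplication by the indicator of the half that is set to zero. Then $F$ is an orthogonal projection that maps $\Pol_{a-1}$ into $\Pol_a$. Thus $\Pi_aF\Pi_{a-1}=F\Pi_{a-1}$ and $\Pi_{a-1}F\Pi_a=\Pi_{a-1}F$. Given $a,b\geq0$, take
\[
U=H^{f_0}_{a,b},\qquad V=H^{f_1}_{a,b},\qquad L=\Pi_{a-1}F,\qquad R=F\Pi_{b-1}.
\]
Since $FT_{f_0}=T_{f_0}F=0$ and $FT_{f_1}=T_{f_1}F=T_{f_1}$, we get $LU=UR=0$ and
\[
LV=H^{f_1}_{a-1,b},\qquad VR=H^{f_1}_{a,b-1},\qquad LVR=H^{f_1}_{a-1,b-1}.
\]
Apply (\ref{eq:key}) to $te^{a+b}U$ and $te^{a+b}V$, and take expectations. Put $w_{a,b}=\Psi(e^{a+b+1}H^{f_1}_{a,b})$. By the first part of Lemma~\ref{lem:psi}, the two subtracted terms have total expectation at most $w_{a,b}$. Therefore
\[
\Psi\big(e^{a+b}H^f_{a,b}\big)\geq\Psi\big(e^{a+b}H^{f_0}_{a,b}\big)+w_{a-1,b}+w_{a,b-1}-w_{a,b}.
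\]
Multiply by $2^{-a-b}$ and sum. Terms with an index $-1$ vanish, and every other $w_{a,b}$ receives the coefficient $2^{-a-b}(\frac12+\frac12-1)=0$. Hence $\Phi(f)\geq\Phi(f_0)$. In the same way, (\ref{eq:keytrace}) gives
\[
\|H^f_{a,a}\|_*\geq\|H^{f_0}_{a,a}\|_*+2\|H^{f_1}_{a-1,a-1}\|_*-\|H^{f_1}_{a,a}\|_* ,
\]
and the last two terms cancel when summed with the weights $2^{-a}$.

Choose $u$ with $|f(u)|=\|f\|_\infty=\gamma$. Fixing the $n$ bits in turn reduces $f$ to $f(u)\delta_u$. Every form $H^{f(u)\delta_u}_{a,b}$ has norm at least $\gamma$, as is seen from $P=Q=1$. It follows that $\Phi_*(f)\geq2\gamma$, and that
\[
\Phi(f)\geq\sum_{m\geq0}(m+1)2^{-m}(2m+2\ln\gamma+4)=8\ln\gamma+32 .\qedhere
\]
\end{proof}
\end{lem}

The last lemma limits how fast the terms of $\Phi$ can grow with the total degree. It is a form of the submodularity of Gaussian cut capacities (see, e.g., \cite{PE}).

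\begin{lem}
\label{lem:stair}
For every $f$, every $c>0$ and every $m\geq1$,
\[
\sum_{a+b=m}\Psi(cH^f_{a,b})\leq\sum_{a+b=m-1}\Psi(cH^f_{a,b})+\Psi(cT_f).
\]
\begin{proof}
It suffices to prove this for $c=1$ and with $D$ in place of $\Psi$. Write $T=T_f$. The number $D(\Pi_aT\Pi_b)$ is the log-determinant of the compression of $I+T\Pi_bT$ to $\Pol_a$. So $D(\Pi_aT\Pi_b)-D(\Pi_{a-1}T\Pi_b)$ is the log-determinant of the Schur complement of the block $\Pol_{a-1}$ in this compression. Schur complements are monotone in the semidefinite order, and $I+T\Pi_bT\preceq I+T^2$. Hence
\[
D(\Pi_aT\Pi_b)-D(\Pi_{a-1}T\Pi_b)\leq D(\Pi_aT)-D(\Pi_{a-1}T).
\]
Sum over $0\leq a\leq m$ with $b=m-a$. The right side telescopes to $D(\Pi_mT)\leq D(T)$.
\end{proof}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $|X|\leq k$ and $K\geq1$. For a vector $\h$, write $\h=f+\tau$, where $f$ is supported on $X$ and $\tau$ outside $X$. To prove $K(k,\ell)\leq K$, it is enough to show that
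\beq
\label{eq:dual}
\|f\|_\infty\leq K\|\tau\|_1\quad\text{whenever }\langle\h,P\rangle=0\text{ for all }P\in\Pol_\ell .
\eeq
Indeed, for $u\in X$, the map $\tau\mapsto f(u)$ is then a well defined linear functional of norm at most $K$ on a subspace of $\ell_1(X^c)$. By the Hahn--Banach theorem, it is represented by a vector $g$ supported outside $X$ with $\|g\|_\infty\leq K$. The function $P_u=\delta_u-g$ is orthogonal to every $\h$ in (\ref{eq:dual}), so it lies in $\Pol_\ell$.

Let $\h$ be as in (\ref{eq:dual}), let $\gamma=\|f\|_\infty$, and let $\theta>\|\tau\|_1$. Choose $\nu=1/(2k)$ on $X$. Outside $X$, choose $\nu>|\tau|/(2\theta)$ with total mass at most $1/2$. Then $\|T_f\|=2k\gamma$ and $\|T_\tau\|\leq2\theta$, and $T_f$ has rank at most $k$. For $a+b\leq\ell$ we have $H^f_{a,b}=-H^\tau_{a,b}$, and so
\beq
\label{eq:small}
\|H^f_{a,b}\|\leq2\theta\qquad(a+b\leq\ell).
\eeq

\emph{Part 1.} Let $\ell=\lceil\log_2k\rceil$. Suppose that $\|\tau\|_1<\theta=1/(200k^2)$ and that $\gamma\geq1$. For every $m\geq0$,
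\[
\sum_{a+b=m}\Psi(e^mH^f_{a,b})\leq(m+1)\,k\,\psi(2\theta e^m)+\max(m-\ell,0)\,k\,\psi(2k\gamma e^m).
\]
For $m\leq\ell$, this follows from (\ref{eq:small}). For $m>\ell$, we first apply Lemma~\ref{lem:stair} $m-\ell$ times with $c=e^m$. We now sum with the weights $2^{-m}$ and use the second part of Lemma~\ref{lem:psi}. The first terms contribute at most
\[
5k\sqrt{2\theta}\,\sum_{m\geq0}(m+1)\left(\frac{\sqrt e}2\right)^m<17 .
\]
Since $\sum_{j\geq1}j2^{-j}=2$ and $\sum_{j\geq1}j^22^{-j}=6$, the second terms contribute at most
\[
\frac k{2^\ell}\sum_{j\geq1}\frac j{2^j}\big(2\ell+2j+2\ln(2k\gamma)+5\big)=\frac k{2^\ell}\big(4\ell+4\ln(2k\gamma)+22\big).
\]
Comparing with (\ref{eq:lower}), we obtain
\beq
\label{eq:final}
8\ln\gamma+15\leq\frac k{2^\ell}\big(4\ln\gamma+4\ell+4\ln(2k)+22\big).
\eeq
As $k\leq2^\ell$, this gives $\gamma\leq2e^{7/4}ke^\ell\leq12ke^\ell$. The same bound is trivial if $\gamma<1$. By homogeneity, (\ref{eq:dual}) holds with $K=2400k^3e^\ell$. Finally, $e^\ell\leq ek^{3/2}$, so $K\leq7000k^{9/2}$.

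\emph{Part 2.} Let $j=2\lceil\log_2k\rceil+1$ and $\ell=2j$, so that $2^j\geq2k^2$. We have $\|H^f_{a,a}\|_*\leq2k\theta$ for $a\leq j$ by (\ref{eq:small}), and $\|H^f_{a,a}\|_*\leq2k^2\gamma$ for all $a$. By (\ref{eq:lower}),
\[
2\gamma\leq\Phi_*(f)\leq4k\theta+2^{-j}\cdot2k^2\gamma\leq4k\theta+\gamma .
\]
Letting $\theta$ decrease to $\|\tau\|_1$ gives (\ref{eq:dual}) with $K=4k$.
\end{proof}

We can now state explicit bounds for each method. All implied constants are absolute.

\medskip
\noindent\textbf{\emph{Best $k$-Term Decoding.}} If $k\leq2^{d-1}$, then $K(2k,d)\leq7000(2k)^{9/2}$, and Theorem~\ref{thm:kterm} gives (\ref{eq:main}). If $d\geq4\lceil\log_2k\rceil+6$, the entrywise factor becomes linear:
\beq
\label{eq:linear}
\|\x-\x'\|_\infty\leq8k\left(\sigma_k(\x)+\sigma_k(\x')+\|\x-\x'\|_A\right).
\eeq
For signals with equal summaries, both bounds hold unchanged for labels over any finite alphabet. To see this, encode each symbol by its indicator bits, and recall that $K$ does not depend on the number of bits.

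\medskip
\noindent\textbf{\emph{Basis Pursuit.}} If $\x\geq0$ and $d\geq2\lceil\log_2k\rceil+1$, every solution $\x'$ of (\ref{eq:bp}) satisfies
\[
\|\x-\x'\|_1=\mathcal{O}(k^{12}\log N)\cdot\big(\sigma_k(\x)+2^{d/2}\epsilon\big).
\]

\medskip
\noindent\textbf{\emph{Prefix Search.}} If $\x\geq0$, $\ell=\lceil\log_2(k+1)\rceil$ and $d\geq2\ell$, the output of Alg.~\ref{alg:prefix} satisfies
\[
\|\x-\x'\|_1=\mathcal{O}\big(k^{10}\sigma_k(\x)+k^{12}2^{d/2}\epsilon\big).
\]
Here $k\leq M\leq(2en/d)^d$. With $d=2\ell$, the number of operations is therefore $N^{o(1)}$ whenever $k=N^{o(1)}$.

\section{Tightness of the Bounds}
\label{sec:tight}
\noindent\textbf{\emph{The Order.}} Let $k=2^{d-1}$, and fix a set $S_0$ of $d$ bits. Among the labels that vanish outside $S_0$, let $\x$ be the indicator of those of even weight and $\x'$ the indicator of those of odd weight. Both are nonnegative and $k$-sparse. They agree on every summary $(S,\cc)$ with $S\not\supseteq S_0$, since flipping a bit of $S_0\setminus S$ exchanges them. So even for exact recovery, the order cannot be lowered, and no subset can be removed from the codebook. For other values of $k$, the same example shows that the order $\lceil\log_2k\rceil+1$ exceeds the minimum by at most one.

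\medskip
\noindent\textbf{\emph{The Factor.}} Let $r\leq n$, let $u_i$ be the label with a single one in position $i$, and put $g=\frac1r\sum_{i\leq r}\delta_{u_i}-\delta_0$. For $P\in\Pol_d$, let $q(p)$ be the mean of $P$ when the first $r$ bits are independent Bernoulli$(p)$ variables and the other bits are zero. Then $q$ has degree at most $d$, and $q'(0)=r\langle g,P\rangle$. Markov's inequality for polynomials~\cite{Cheney} states that $|q'(0)|\leq2d^2\max_{[0,1]}|q|$. Hence $|\langle g,P\rangle|\leq(2d^2/r)\|P\|_\infty$, and the Hahn--Banach theorem gives a vector $\tau$ with $A\tau=Ag$ and $\|\tau\|_1\leq2d^2/r$.

Write $\tau_+$ and $\tau_-$ for the positive and negative parts of $\tau$. The nonnegative signals
\[
\x=\delta_0+\tau_+,\qquad\x'=\frac1r\sum_{i\leq r}\delta_{u_i}+\tau_-
\]
have the same summaries, while
\[
\sigma_1(\x)+\sigma_r(\x')\leq\frac{2d^2}r,\qquad\|\x-\x'\|_\infty\geq1-\frac{2d^2}r .
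\]
Taking $r=k\leq n$ shows that no factor below $k/(2d^2)-1$ is possible in (\ref{eq:main}) or (\ref{eq:linear}). At logarithmic order, a power of $k$ is thus necessary, and both (\ref{eq:linear}) and the second part of Theorem~\ref{thm:main} are tight up to a factor $\mathcal{O}(\log^2k)$. With $\epsilon=0$, both signals solve (\ref{eq:bp}), since all its feasible points have the same $\ell_1$ norm. Taking $r=n$ shows that a guarantee for all solutions of Basis Pursuit must lose a factor of at least $n/(2d^2)-1$.

\medskip
\noindent\textbf{\emph{What Remains Open.}} We have not determined the best exponent in (\ref{eq:main}). We have no efficient stable decoder for signed signals, nor for nonnegative signals at the order $\lceil\log_2k\rceil+1$. Finally, our noise term is the Euclidean norm of the whole vector of measurement errors. Replacing it by the largest single error would require a polynomial bound on the sum of the absolute Fourier coefficients of $P_u$, which our argument does not give.

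\end{document}
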